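\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\s}{\mathfrak s}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}[1]{\|#1\|_{\mathrm K}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Convergence rates for disco matrices]{Convergence Rates and Local Statistics for Ensembles built from Wigner and Palindromic Toeplitz Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

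\begin{abstract}
The $d$-disco is a random symmetric matrix of order $n=2^dN$, built from an $N\times N$ palindromic Toeplitz matrix and $d$ Wigner matrices. Blackwell et al.\ proved that for fixed $d$ its expected spectral distribution converges to a free convolution $\mu_d$ of a Gaussian and a semi-circular law. Under their hypotheses (independent inputs with mean $0$, variance $1$ and uniformly bounded moments of each order) we determine the exponent of convergence, uniformly in $N$ and $d$. The Kolmogorov distance to $\mu_d$ is
\[
n^{o(1)}\min\big\{e^{2^{d-2}}n^{-1},\ n^{-3/4}\big\},
\]
with matching upper and lower bounds for all such inputs. The random spectral distribution is at mean distance $n^{-1/2+o(1)}$ from $\mu_d$, and with high probability it is within $n^{-1+o(1)}$ of a law determined by the Toeplitz block. Finally, at any fixed energy where the density of $\mu_d$ stays bounded below, the rescaled eigenvalues converge to the superposition of two independent GOE sine processes.
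\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{History}

Once the limiting spectral distribution of a random matrix ensemble is known, two finer questions arise: how fast the limit is approached, and how individual eigenvalues are arranged. For Wigner matrices of order $n$ the answers are well known. The expected spectral distribution is within $O(1/n)$ of the semi-circular law, as shown by G\"otze and Tikhomirov \cite{GT}, and the bulk statistics are those of the Gaussian Orthogonal Ensemble (GOE); see \cite{LSY} and the references there.

Patterned matrices can have other limits. Massey, Miller and Sinsheimer \cite{MMS} obtained the Gaussian law for palindromic symmetric Toeplitz (PST) matrices. Blackwell et al.\ \cite{BBD,BBB} joined a PST matrix $A$ to a Wigner matrix $B$ in the ``disco'' matrix
\[
\begin{pmatrix}A&B\\ B&A\end{pmatrix}
\]
and iterated this operation $d$ times. The main theorem of \cite{BBB} identifies the limit $\mu_d$ for each fixed $d$, and shows that $\mu_d$ tends to the semi-circular law as $d\to\infty$. It gives no rate, and $d$ may not grow with the size of $A$. The spacings between eigenvalues are posed as a problem in \cite[\S4]{BBB}.

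We know of no earlier rate for this ensemble. Quantitative limit theorems for other block and operator-valued models are given in \cite{BC,BM}. The work closest to ours concerns deformed Wigner matrices $V+W$. Their local law was proved for bounded $V$, under stability conditions, in \cite{KY,HKR}. Cipolloni, Erd\H os and Henheik \cite{CEH} recently proved it for essentially arbitrary $V$ and identically distributed entries. Such a law compares one level of the disco with the preceding level. It does not describe how the errors accumulate, nor the bias caused by the random block $A$, which turns out to determine the rate. For two bounded deformations of one Wigner matrix, Cipolloni, Erd\H os and Schr\"oder \cite{CES} showed that nearly orthogonal eigenvectors lead to independent eigenvalue gaps. Optimal overlap bounds were then found by Cipolloni, Erd\H os, Henheik and Kolupaiev; see \cite[Theorem 2.6 and Remark 2.8]{CEHK}.

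\subsection{New Results}

\begin{defi}
Let $N\ge2$ and $d\ge1$. Let $A=(b_{|i-j|})_{i,j=1}^N$ with $b_j=b_{N-1-j}$, and let $B_k$ be a real symmetric matrix of order $2^{k-1}N$. The \emph{$d$-disco} $\D_d$ is defined by
\[
\D_0=A,\qquad \D_k=\begin{pmatrix}\D_{k-1}&B_k\\ B_k&\D_{k-1}\end{pmatrix}.
\]
We write $n=2^dN$ and $X=\D_d/\sqrt n$.
\end{defi}

Our hypothesis on the entries is that of \cite{BBB}. They need not be identically distributed.

\medskip
\noindent\textbf{Assumption 1.} The variables $b_j$, $0\le j\le (N-1)/2$, and $(B_k)_{ij}$, $i\le j$, are real and independent, with mean $0$ and variance $1$. For each $q$, their $q$-th absolute moments are bounded by a constant $C_q$.
\medskip

\begin{defi}
For a real symmetric matrix $H$, let $\mu_H$ be the empirical probability measure of its eigenvalues. We write $F_\mu$ for the distribution function of $\mu$, and $\K{\mu-\mu'}=\sup_x|F_\mu(x)-F_{\mu'}(x)|$ for the Kolmogorov distance.
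\end{defi}

Let $\s_\tau$ be the centered semi-circular law of variance $\tau$. Throughout the paper
\[
\sigma^2=2^{-d},\qquad t=1-\sigma^2,\qquad \gamma=\mathcal N(0,\sigma^2),\qquad \mu_d=\gamma\boxplus\s_t .
\]
This $\mu_d$ is the limit found in \cite{BBB}. We denote its density by $\rho_d$. Our main result is the following.

\begin{thm}\label{thm:main}
Suppose Assumption 1 holds, and put
\[
r_{N,d}=\min\big\{e^{2^{d-2}}n^{-1},\ n^{-3/4}\big\}.
\]
For every $\eps>0$ there is $n_0$, depending only on $\eps$ and the constants $C_q$, such that for all $N\ge2$ and $d\ge1$ with $n\ge n_0$,
\[
n^{-\eps}\,r_{N,d}\ \le\ \K{\E\mu_X-\mu_d}\ \le\ n^{\eps}\,r_{N,d}.
\]
\end{thm}

For fixed $d$ this gives the convergence proved in \cite{BBB}, with the sharp exponent $-1$. More generally, if $2^d/\log n\to a\in[0,\infty]$, then the distance is $n^{-1+\min(a,1)/4+o(1)}$. Thus a deep disco converges more slowly than a Wigner matrix, although both have the semi-circular limit.

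The reason is that every diagonal entry of $X$ equals $b_0/\sqrt n$, so the whole spectrum undergoes a random translation. In expectation its effect is of second order, and is largest where $\rho_d$ is steepest. Near $\pm2$ this density has a square root profile, which the Gaussian tail rounds off only on the scale $e^{-2^{d-1}}$.

The next theorem concerns the random measure $\mu_X$.

\begin{thm}\label{thm:esd}
Suppose Assumption 1 holds, and fix $\eps,Q>0$. The following hold for all sufficiently large $n$, uniformly in $N\ge2$ and $d\ge1$.
\begin{itemize}
\item[(a)] With probability at least $1-n^{-Q}$, $\ \K{\mu_X-\mu_{A/\sqrt n}\boxplus\s_t}\le n^{-1+\eps}$.
\item[(b)] $n^{-1/2-\eps}\le\E\K{\mu_X-\mu_d}\le n^{-1/2+\eps}$.
\end{itemize}
\end{thm}

Our last result reaches the scale of single eigenvalues. By $\mathrm{Sine}_1$ we mean the bulk limit of the GOE eigenvalues, rescaled to have the stated intensity.

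\begin{thm}\label{thm:local}
Suppose Assumption 1 holds. Let $(N,d)$ run through any sequence with $n\to\infty$, and fix $E\in\R$ with $\liminf\rho_d(E)>0$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $X$, then
\[
\sum_{i=1}^n\delta_{\,n\rho_d(E)(\lambda_i-E)}
\]
converges in law, for the vague topology, to the superposition of two independent $\mathrm{Sine}_1$ processes of intensity $1/2$. The condition on $E$ holds for every real $E$ if $d$ is fixed, and for $|E|<2$ along every sequence.
\end{thm}

Let $E_1(x)$ be the probability that $\mathrm{Sine}_1$ of intensity $1$ has no point in $[0,x]$. The limiting process has spacing density $\frac{d^2}{dx^2}E_1(x/2)^2$. At $x=0$ this equals $1/2$, between the GOE value $0$ and the Poisson value $1$. This answers the spacing question of \cite[\S4]{BBB} in its fixed energy form.

We collect tools in \S\ref{sec:prelim}. Theorem \ref{thm:esd} is proved in \S\S\ref{sec:reduce}--\ref{sec:toeplitz}, Theorem \ref{thm:main} in \S\S\ref{sec:upper}--\ref{sec:lower}, and Theorem \ref{thm:local} in \S\ref{sec:local}. Appendix \ref{sec:app} proves the version of the local law that we need.

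\section{Preliminaries}\label{sec:prelim}

Constants $c,C>0$ may depend on the moment bounds and on parameters declared fixed, but never on $N$ or $d$. Estimates are asserted for sufficiently large $n$. We write $\xi\prec\xi'$, or $\xi=O_\prec(\xi')$, if for all $\eps,Q>0$ we have $\p(|\xi|>n^\eps\xi')\le n^{-Q}$ for large $n$. In statements about $p\times p$ matrices, $p$ takes the place of $n$. The normalized trace is $\av\cdot$, and $\B(w,r)$ is the closed disc with center $w$ and radius $r$.

\subsection{Free convolution with the semi-circular law}

For a probability measure $\nu$ and $w$ in the upper half-plane $\C_+$, let
\[
m_\nu(w)=\int\frac{d\nu(x)}{x-w},\qquad \Lambda_\nu(w)=\int\log(x-w)\,d\nu(x).
\]
We take the principal branch, and use $\Lambda_\nu$ only when $\nu$ has finite mean. Note that $\Lambda_\nu'=-m_\nu$. For $z=E+i\eta\in\C_+$ we have Pleijel's formula \cite{Pl},
\begin{equation}\label{eq:pleijel}
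\pi F_\nu(E)=-\im\Lambda_\nu(z)-\eta\re m_\nu(z)+O\big(\eta\im m_\nu(z)\big).
\end{equation}
The constant is absolute, as one sees by checking the formula for a point mass.

We use the following results of Biane \cite{Bi}. For $\tau>0$ and $z\in\C_+$, the equation $\omega-\tau m_\nu(\omega)=z$ has exactly one solution $\omega=\omega(z)$ in $\C_+$. This \emph{subordination function} is analytic and extends continuously to $\R$, and
\begin{equation}\label{eq:sub}
m_{\nu\boxplus\s_\tau}(z)=m_\nu(\omega)=\frac{\omega-z}{\tau},\qquad
\tau\int\frac{d\nu(x)}{|x-\omega|^2}=1-\frac{\im z}{\im\omega}<1 .
\end{equation}
In particular $|m_{\nu\boxplus\s_\tau}|\le\tau^{-1/2}$, and $\nu\boxplus\s_\tau$ has a continuous density bounded by $\tau^{-1/2}$. With $v=\im\omega$, \eqref{eq:sub} also gives
\begin{equation}\label{eq:re}
\re\big(1-\tau m_\nu'(\omega)\big)=\frac{\im z}{v}+2\tau v^2\int\frac{d\nu(x)}{|x-\omega|^4}.
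\end{equation}

We also have $\Lambda_{\nu\boxplus\s_\tau}(z)=\Lambda_\nu(\omega)+(\omega-z)^2/2\tau$; see \cite{CBG} for formulas of this kind. Indeed, the right side is stationary in $\omega$, so the two sides have the same derivative in $z$, and their difference vanishes at $i\infty$. Now let $\omega^{(s)}$ be the subordination function of $(1-s)\nu_0+s\nu_1$. It is differentiable in $s$ by \eqref{eq:re} and the implicit function theorem. Using stationarity again, we get
\begin{equation}\label{eq:interp}
\Lambda_{\nu_1\boxplus\s_\tau}(z)-\Lambda_{\nu_0\boxplus\s_\tau}(z)=\int_0^1(\Lambda_{\nu_1}-\Lambda_{\nu_0})\big(\omega^{(s)}(z)\big)\,ds .
\end{equation}

The first inequality below is due to Bercovici and Voiculescu \cite{BV}. The second is what makes our estimates uniform in $d$.

\begin{lem}\label{lem:contract}
For probability measures with finite mean, $\K{\nu_1\boxplus\s_\tau-\nu_0\boxplus\s_\tau}\le\K{\nu_1-\nu_0}$. If $\nu_0$ and $\nu_1$ are supported in $[-r,r]$ and have the same mean, then
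\[
\K{\nu_1\boxplus\s_\tau-\nu_0\boxplus\s_\tau}\le\frac{16r^2}{\tau}\K{\nu_1-\nu_0}.
\]
\end{lem}

\begin{proof}
The imaginary part of the integrand in \eqref{eq:interp} is $-\int f'(x)(F_{\nu_1}-F_{\nu_0})(x)\,dx$, where $f(x)=\arg(x-\omega^{(s)}(z))$. Since $\int|f'|=\pi$, letting $\im z\downarrow0$ gives the first claim.

For the second we may therefore assume $r\le\sqrt\tau/4$. By \eqref{eq:sub}, some point of $[-r,r]$ is at distance at least $\sqrt\tau$ from $\omega^{(s)}$. Hence every point of $[-r,r]$ is at distance at least $\sqrt\tau/2$, and $|f''|\le4/\tau$ there. As the means agree, we may replace $f'(x)$ by $f'(x)-f'(0)$. The integral is then at most $4r^2\tau^{-1}\K{\nu_1-\nu_0}$ in absolute value.
\end{proof}

\subsection{The Gaussian case}

We write $\gamma(x)$ for the density of $\gamma$, and set
\[
h(w)=w-t\,m_\gamma(w),\qquad \beta=e^{-1/(4\sigma^2)}=e^{-2^{d-2}} .
\]
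Thus $r_{N,d}=1/(n\max\{\beta,n^{-1/4}\})$. The function $m_\gamma(w)=i\int_0^\infty e^{isw-\sigma^2s^2/2}\,ds$ is entire, and for each $j\ge0$
\begin{equation}\label{eq:gauss}
\Big|\frac{d^j}{dw^j}\Big(m_\gamma(w)+\frac1w\Big)\Big|\le\frac{C\sigma^2}{|w|^{j+3}}\qquad(\im w\ge0,\ w\ne0).
\end{equation}
To see this, scale to $\sigma=1$. The bound is then trivial for $|w|\le1$, and follows by repeated integration by parts for $|w|\ge1$.

\begin{lem}\label{lem:stab}
Suppose $\omega=u+iv\in\C_+$ and $h(\omega)\in\C_+$. Then $|\omega|\ge c$ and
\[
|h'(\omega)|\ge c\,(\min\{v,1\}+\beta).
\]
Moreover $|\rho_d(x+y)-\rho_d(x)|\le C\min\{|y|/\beta,\ |y|^{1/2}\}$ for all real $x,y$.
\end{lem}

\begin{proof}
Since $t\ge1/2$, \eqref{eq:sub} gives $2\ge\gamma([-|\omega|,|\omega|])/(4|\omega|^2)$, so $|\omega|\ge c$. By \eqref{eq:gauss},
\[
|t\,m_\gamma'(\omega)|\le t|\omega|^{-2}(1+C'\sigma^2|\omega|^{-2})
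\]
for a constant $C'$. Hence $|h'(\omega)|\ge1/2$ for large $|\omega|$, and
\begin{equation}\label{eq:outside}
|h'(\omega)|\ge1-t=\sigma^2\ge c\beta\qquad\text{if }|\omega|^2\ge1+C'\sigma^2 .
\end{equation}
We may thus assume $|\omega|\le C$, and by symmetry $u\ge0$. If $v$ is bounded below, so is $|h'(\omega)|$ by \eqref{eq:re}. It remains to treat the case where $v$ is less than a small constant. Then $u\ge c$ and $v\le u$.

Restricting the integral in \eqref{eq:re} to $[u-v,u]$ gives $\re h'(\omega)\ge\gamma(u)/4v$. Also
\[
\im h'(\omega)=2tv\int_0^\infty\frac{y\,\gamma(u-y)\,(1-e^{-2uy/\sigma^2})}{(y^2+v^2)^2}\,dy\ \ge\ cv,
\]
by restricting to $u\le y\le u+1$. Therefore $|h'(\omega)|\ge c(v+\sqrt{\gamma(u)})$. If \eqref{eq:outside} does not apply, then $\gamma(u)\ge c\beta^2$. This proves the bound on $h'$.

It follows that $m=m_{\mu_d}$ satisfies $|m'|=|m_\gamma'(\omega)/h'(\omega)|\le C/(\im m+\beta)$ on $\C_+$. So $\rho_d$ has Lipschitz constant $C/\beta$, and $\rho_d^2$ has Lipschitz constant $C$.
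\end{proof}

\subsection{Deformed Wigner matrices}\label{sec:deformed}

A \emph{normalized Wigner matrix} is a real symmetric $p\times p$ matrix $W$ whose entries on and above the diagonal are independent and centered, with $\E W_{ab}^2=1/p$ for $a\ne b$, with $\E W_{aa}^2\le2/p$, and with each moment of $\sqrt p\,W_{ab}$ uniformly bounded. It satisfies $\|W\|\prec1$ \cite[Lemma 2.2]{HKR}. The GOE is the Gaussian case with $\E W_{aa}^2=2/p$.

\begin{prop}\label{prop:ll}
Let $W$ be a normalized Wigner matrix and $V$ a deterministic real symmetric matrix. For $z=E+i\eta\in\C_+$ put
\[
m=m_{\mu_V\boxplus\s_1}(z),\quad M=(V-z-m)^{-1},\quad G=(V+W-z)^{-1},\quad \ell=p\eta\im m .
\]
Fix $\delta>0$. Uniformly in $V$, in $z$ with $\ell\ge p^\delta$, in deterministic matrices $T$ with $\|T\|\le1$, and in deterministic unit vectors $\mathbf x,\mathbf y$,
\begin{equation}\label{eq:ll}
\av{T(G-M)}\prec\frac1{p\eta},\qquad \mathbf x^*(G-M)\mathbf y\prec\frac{\|M\|}{\sqrt\ell}.
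\end{equation}
Moreover $\K{\mu_{V+W}-\mu_V\boxplus\s_1}\prec1/p$, uniformly in $V$.
\end{prop}

For identically distributed entries, a sharper form of \eqref{eq:ll} is \cite[Theorem 2.3]{CEH}. Since Assumption 1 does not require identical distributions, we include a proof in Appendix \ref{sec:app}.

We also need the following case of a theorem of Landon, Sosoe and Yau. They take $V$ diagonal, which is no restriction because the GOE is orthogonally invariant.

\begin{thm}[{\cite[Theorem 2.2]{LSY}}]\label{thm:lsy}
Put $\delta_0=1/200$ and $\tau=p^{-1+2\delta_0}$. Let $V$ be deterministic and real symmetric with $\|V\|\le p^C$. Suppose $c\le\im m_{\mu_V}(E+i\eta)\le C$ for $|E|\le p^{-\delta_0}$ and $p^{-1+\delta_0}\le\eta\le10$. Let $U$ be a GOE matrix and $\varrho$ the density of $\mu_V\boxplus\s_\tau$ at $0$. Then each correlation function of the spectrum of $p\varrho\,(V+\sqrt\tau U)$, tested against a smooth compactly supported function, converges to that of $\mathrm{Sine}_1$ of intensity $1$.
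\end{thm}

The correlation functions of $\mathrm{Sine}_1$ determine its law, so the point processes in this theorem converge in law.

\section{Proofs}

\subsection{Reduction to the Toeplitz block}\label{sec:reduce}

An orthogonal change of basis gives
\begin{equation}\label{eq:split}
\D_k\cong(\D_{k-1}+B_k)\oplus(\D_{k-1}-B_k).
\end{equation}
Put $L=N-1$. As in \cite{MMS}, deleting the last row and column of $A$ leaves a symmetric circulant $A^\circ$. Its eigenvalues are $b_0+\sqrt N\xi_k$, where
\[
\xi_k=\frac1{\sqrt N}\sum_{j=1}^{L-1}b_j\cos\frac{2\pi jk}{L},\qquad k\in\Z_L .
\]
Define
\[
\nu=\frac1L\sum_k\delta_{\sigma\xi_k},\qquad \tilde\mu=\nu\boxplus\s_t,\qquad b=\frac{b_0}{\sqrt n}.
\]
The random measure $\nu$ has mean exactly $0$ and is independent of $b$.

Each moment of $\xi_k$ is bounded, and the last row of $A$ has norm $O_\prec(\sqrt N)$. Hence $\|A\|\prec\sqrt N$. With $n_k=2^kN$ we also have $\|B_k\|\prec\sqrt{n_k}$. Here $\prec$ refers to $n$: if $n_k\ge n^\eps$ we use \S\ref{sec:deformed}, and otherwise we use $\|B_k\|\le n_k\max|(B_k)_{ij}|$. By \eqref{eq:split}, $\|\D_k\|\prec\sqrt{n_k}$ for all $k\le d$.

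In particular each fixed moment of $\E\mu_X$ is $O(n)$. The moments of $\mu_d$ are bounded uniformly in $d$. By Markov's inequality, for every fixed $\delta>0$,
\begin{equation}\label{eq:tail}
\int_{|x|>n^\delta}|x|^3\,\E|F_{\mu_X}(x)-F_{\mu_d}(x)|\,dx\le n^{-2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:esd}(a)]
Let $\nu_k=\mu_{\D_k/\sqrt n}$ and $t_k=1-n_k/n$. Then $t_0=t$, $t_d=0$ and $t_{k-1}-t_k=n_{k-1}/n$. Condition on $\D_{k-1}$ and apply Proposition \ref{prop:ll} to both summands in \eqref{eq:split}. This gives
\[
\K{\nu_k-\nu_{k-1}\boxplus\s_{t_{k-1}-t_k}}\prec1/n_k .
\]
Again $\prec$ refers to $n$, the bound being trivial when $n_k\le n^\eps$.

The two measures on the left have the same mean $b$, and are supported in $[-r,r]$ with $r^2\prec n_k/n$. For $k<d$ we have $t_k\ge1/2$, so Lemma \ref{lem:contract} yields
\[
\K{\nu_k\boxplus\s_{t_k}-\nu_{k-1}\boxplus\s_{t_{k-1}}}\prec\frac{n_k}{n}\cdot\frac1{n_k}=\frac1n .
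\]
For $k=d$ this is the preceding display, with $\s_0=\delta_0$ the unit mass at the origin. Summing over the $d\le\log_2n$ levels proves the claim.
\end{proof}

By interlacing, $\mu_{A/\sqrt n}$ and $\mu_{A^\circ/\sqrt n}$ are within $2/N$ of each other, and both have mean $b$. One more application of Lemma \ref{lem:contract} gives
\begin{equation}\label{eq:reduce}
\sup_x|F_{\mu_X}(x)-F_{\tilde\mu}(x-b)|\prec\frac1n .
\end{equation}

\subsection{The spectrum of the Toeplitz block}\label{sec:toeplitz}

Normal approximation of pairs of circulant eigenvalues goes back to Bose and Mitra \cite{BoM}. We need it with average error $1/N$. Let $Z$ be a standard Gaussian variable, and put
\[
\Delta=m_\nu-m_\gamma,\qquad J(w)=\E\frac{Z^6}{|Z-w/\sigma|^2}.
\]

\begin{lem}\label{lem:circ}
Fix $\delta>0$. For $\im w\ge n^{-1/2+\delta}$,
\[
|\E\Delta(w)|\le\frac{C}{n|w|^3},\qquad \E|\Delta(w)|^2\le\frac{C\sigma^2\,(1+J(w))}{n|w|^6}.
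\]
Moreover $\E\K{\nu-\gamma}\le CN^{-1/2}\log N$.
\end{lem}

\begin{proof}
Let $\zeta=w/\sigma$, so that $\sqrt N\im\zeta\ge n^\delta$. Let $f(x)=x^3/(x-\zeta)-x^2$. Since $\nu$ and $\gamma$ are centered,
\begin{equation}\label{eq:Deltaf}
\Delta(w)=\frac{\sigma^2}{w^3}\cdot\frac1L\sum_k\big(f(\xi_k)-\E f(Z)\big).
\end{equation}
Recall that $\sigma^2/N=1/n$. If $N$ is bounded, then $|f(x)|\le C(1+|x|^3)$ and all claims are immediate. So we assume that $N$ exceeds a large constant.

\emph{Characteristic functions.} Call $k\in\Z_L$ regular if $2k\ne0$. Call a pair $(k,l)$ regular if $k$ and $l$ are regular and $k\ne\pm l$. All but $O(N)$ pairs are regular. For $s=(s_1,s_2)$ we have $s_1\xi_k+s_2\xi_l=\sum_{1\le j\le L/2}y_jb_j$, where
\[
y_j=\frac2{\sqrt N}\Big(s_1\cos\frac{2\pi jk}L+s_2\cos\frac{2\pi jl}L\Big),
\]
except that $y_{L/2}$ is halved. Let $\phi_{kl}(s)$ be the characteristic function of $(\xi_k,\xi_l)$. Near the origin, each derivative of $\log\E e^{iyb_j}$ is bounded uniformly in $j$. We expand these logarithms to third order, for $|s_1|,|s_2|\le s_*:=c\sqrt N$ with $c$ small.

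For a regular pair, orthogonality of the cosines shows that the quadratic form $\sum y_j^2$ has matrix $I+O(1/N)$. Up to $O(N^{-3/2})$, the coefficients of the cubic form $\sum y_j^3\,\E b_j^3$ are bounded linear combinations of the numbers $N^{-1/2}\chi(ak+a'l)$. Here $a,a'$ are integers with $|a|+|a'|\in\{1,3\}$, and
\[
\chi(q)=\frac1N\sum_{1\le j<L/2}\E b_j^3\,\cos\frac{2\pi jq}L .
\]
Put $\epsilon_{kl}=N^{-1}+N^{-1/2}\sum_{a,a'}|\chi(ak+a'l)|$. By Parseval's identity, the average of $\chi^2$ over $\Z_L$ is $O(1/N)$. The map $(k,l)\mapsto ak+a'l$ takes each value at most $3L$ times. Hence the average of $\epsilon_{kl}$ over all pairs is $O(1/N)$.

For a regular pair we therefore have $\log\phi_{kl}(s)=-|s|^2/2+R(s)$, where $|R(s)|\le|s|^2/4$ and $|\partial^\alpha R(s)|\le C\epsilon_{kl}(1+|s|)^4$ for $|\alpha|\le6$. Consequently
\begin{equation}\label{eq:char}
\big|\partial^\alpha\big(\phi_{kl}(s)-e^{-|s|^2/2}\big)\big|\le C\epsilon_{kl}\,e^{-|s|^2/5}\qquad(|\alpha|\le6).
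\end{equation}
The same argument gives the one-variable form of \eqref{eq:char} for regular $k$, with $\epsilon_k=N^{-1}+N^{-1/2}(|\chi(k)|+|\chi(3k)|)\le CN^{-1/2}$. For the at most two other indices, $\xi_k$ has variance $2+O(1/N)$, and the one-variable bound holds with $\epsilon_k=1$. The average of $\epsilon_k$ is $O(1/N)$.

\emph{The bounds on $\Delta$.} For real $x$,
\[
\frac{x^j}{x-\zeta}=i\int_0^{s_*}x^je^{-isx}e^{is\zeta}\,ds+O\big(|x|^j\sqrt N e^{-cn^\delta}\big),\qquad |e^{is\zeta}|\le1 .
\]
Together with \eqref{eq:char}, this gives $|\E f(Z)|\le C$ and
\[
\E f(\xi_k)=\E f(Z)+O(\epsilon_k),\qquad \E f(\xi_k)\overline{f(\xi_l)}=|\E f(Z)|^2+O(\epsilon_{kl}),
\]
the latter for regular pairs. The bound on $\E\Delta$ follows. Since $|x-\zeta|^{-2}=\im(x-\zeta)^{-1}/\im\zeta$, the case $j=6$ gives
\[
\E|f(\xi_k)|^2\le C\big(1+J(w)+\epsilon_k/\im\zeta\big).
\]
This is at most $C(1+J)$ for regular $k$, and at most $C(J+\sqrt N)$ otherwise.

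Consider now the second moment of the average in \eqref{eq:Deltaf}. The non-regular indices can be removed at a cost $O(N^{-2}(J+\sqrt N))$ and a factor $2$. The regular pairs contribute $O(1/N)$, and the remaining $O(N)$ pairs contribute $O((1+J)/N)$. This proves the second bound.

\emph{The Kolmogorov distance.} Let $\psi(s)=L^{-1}\sum_ke^{is\xi_k}-e^{-s^2/2}$. By \eqref{eq:char}, $\E|\psi(s)|^2\le C/N$ for $|s|\le s_*$. Trivially $\E|\psi(s)|\le C|s|$. The last claim now follows from Esseen's inequality $\K{\nu-\gamma}\le C\int_0^{s_*}|\psi(s)|s^{-1}ds+C/s_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:esd}(b)]
Conditioning $\gamma$ on $[-\sigma\log n,\sigma\log n]$ keeps it centered and changes it by at most $1/n$. Both parts of Lemma \ref{lem:contract} then give $\K{\tilde\mu-\mu_d}\prec\sigma^2\K{\nu-\gamma}+1/n$. Since $\rho_d$ is bounded, \eqref{eq:reduce} implies
\[
\K{\mu_X-\mu_d}\prec|b|+\sigma^2\K{\nu-\gamma}+1/n .
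\]
The upper bound follows from Lemma \ref{lem:circ}, because $\sigma^2N^{-1/2}\le n^{-1/2}$.

For the lower bound, note that $b=\int(F_{\mu_d}-F_{\mu_X})\,dx$. By \eqref{eq:tail}, $\E|b|\le2n^\delta\,\E\K{\mu_X-\mu_d}+n^{-2}$. H\"older's inequality gives $\E|b_0|\ge(\E b_0^4)^{-1/2}\ge c$, which finishes the proof.
\end{proof}

\subsection{The upper bound in Theorem \ref{thm:main}}\label{sec:upper}

Fix a small $\delta>0$. Since $\E b=0$, the last part of Lemma \ref{lem:stab} gives
\[
|\E F_{\mu_d}(x-b)-F_{\mu_d}(x)|\le C\min\{\E b^2/\beta,\ \E|b|^{3/2}\}\le Cr_{N,d}.
\]
By \eqref{eq:reduce} and the independence of $b$ and $\tilde\mu$, it is thus enough to prove
\begin{equation}\label{eq:goal}
|\E F_{\tilde\mu}(E)-F_{\mu_d}(E)|\le n^{4\delta}r_{N,d}\qquad\text{for all }E\in\R .
\end{equation}
We linearize $F_{\tilde\mu}(E)$ in $\nu-\gamma$. Lemma \ref{lem:circ} controls only two moments of $\Delta$, so we need a bound on the remainder that holds for every realization of $\nu$.

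\emph{Step 1: the control parameter.} Let $\omega_\eta\in\C_+$ solve $h(\omega_\eta)=E+i\eta$, and put $v_\eta=\im\omega_\eta\in[\eta,\eta+1]$. Let $v_*=n^{-1/2+\delta}$. Let $\eta_0$ be the least $\eta\ge1/n$ such that $v_{\eta'}\ge4v_*$ for all $\eta'\ge\eta$. This number is deterministic and less than $1$. Define
\[
S=v_*+\sup\big\{|\Delta(w)|:\ w\in\B(\omega_\eta,v_\eta/2),\ \eta_0\le\eta\le1\big\}.
\]
By the Schwarz--Pick lemma,
\begin{equation}\label{eq:pick}
|d\omega_\eta/d\eta|\le v_\eta/\eta .
\end{equation}
So the set in the supremum is covered by $O(\log n)$ discs $\B(\omega_\eta,2v_\eta/3)$ with $\eta\in[\eta_0,1]$.

On the larger disc $\B(\omega_\eta,3v_\eta/4)$ we have $\im w\ge v_*$, and $|x-w|\ge|x-\omega_\eta|/4$ for all real $x$. Hence $|w|\ge c$ and $\int|x-w|^{-2}d\gamma\le32$ there. Splitting at $|Z|=\log n$ gives $J(w)\le C\log^6n$. Lemma \ref{lem:circ} and the sub-mean value inequality for $|\Delta|^2$ now yield
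\begin{equation}\label{eq:S}
\E S^2\le n^{-1+3\delta}.
\end{equation}

\emph{Step 2: a deterministic inequality.} Let $\Lambda=\Lambda_\nu-\Lambda_\gamma$, so that $\Lambda'=-\Delta$, and let $\vartheta=\min\{S^{1/2},S/\beta\}$. We claim that
\begin{equation}\label{eq:det}
\big|\pi F_{\tilde\mu}(E)-\pi F_{\mu_d}(E)+\im\Lambda(\omega_{\eta_0})\big|\le CS\vartheta\log n .
\end{equation}
The left side is at most $2\pi$, so we may assume that $S$ is below a small constant. Then $1/n\le S^2\le S\vartheta$.

Put $q(\eta)=v_\eta|h'(\omega_\eta)|$. For $\eta\le1$, \eqref{eq:re} and Lemma \ref{lem:stab} give
\begin{equation}\label{eq:q}
q(\eta)\ge\eta,\qquad |h'(\omega_\eta)|\ge c(v_\eta+\beta).
\end{equation}
Fix a large constant $C_*$, and let $\eta_1$ be the least $\eta\in[\eta_0,1]$ with $q(\eta)\ge C_*S$. It exists because $q(1)\ge1$. Write $z=E+i\eta_1$, $\omega=\omega_{\eta_1}$, $v=v_{\eta_1}$ and $r=2S/|h'(\omega)|$. Then $r\le2v/C_*$. Also $r\le C\vartheta$, since $|h'(\omega)|\ge c\beta$ and $|h'(\omega)|^2\ge cq(\eta_1)\ge cS$.

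By \eqref{eq:gauss}, $|h''|\le C$ on $\B(\omega,v/2)$. As $|h'(\omega)|\ge cv$, for $C_*$ large we get
\[
|h(w)-z|\ge\tfrac34|h'(\omega)|\,r>S\ge|\Delta(w)|\qquad\text{when }|w-\omega|=r .
\]
By Rouch\'e's theorem, for each $s\in[0,1]$ the equation $h(w)-st\Delta(w)=z$ has a solution in $\B(\omega,r)$. By uniqueness, this is the subordination function of $(1-s)\gamma+s\nu$ at $z$. So \eqref{eq:interp} and \eqref{eq:sub} give
\[
|\Lambda_{\tilde\mu}(z)-\Lambda_{\mu_d}(z)-\Lambda(\omega)|\le Sr,\qquad |m_{\tilde\mu}(z)-m_{\mu_d}(z)|\le2r\le v,\qquad \im m_{\mu_d}(z)\le2v .
\]
By \eqref{eq:pleijel}, the left side of \eqref{eq:det} is therefore at most
\[
CS\vartheta+C\eta_1v+|\Lambda(\omega_{\eta_1})-\Lambda(\omega_{\eta_0})| .
\]

If $\eta_1=\eta_0$, the last term vanishes. In that case either $\eta_1=1/n$ or $\eta_1\le v=4v_*$, so $\eta_1v\le CS^2$.

If $\eta_1>\eta_0$, then $q\le C_*S$ on $[\eta_0,\eta_1]$. By \eqref{eq:q}, $\eta_1\le C_*S$ and $v_\eta\le C\vartheta$ on that interval. Hence $\eta_1v\le CS\vartheta$, and the last term is at most $CS\vartheta\log n$ by \eqref{eq:pick}. This proves \eqref{eq:det}.

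\emph{Step 3: expectations.} We have $\Lambda(w)=i\int_0^\infty\Delta(w+iy)\,dy$, and $|\omega_{\eta_0}+iy|^2\ge c+y^2$. So Lemma \ref{lem:circ} gives $|\E\Lambda(\omega_{\eta_0})|\le C/n$. By \eqref{eq:S},
\[
\E[S\vartheta]\le\min\{(\E S^2)^{3/4},\ \E S^2/\beta\}\le n^{3\delta}r_{N,d}.
\]
Since $r_{N,d}\ge1/n$, \eqref{eq:goal} follows from \eqref{eq:det}. \qed

\subsection{The lower bound in Theorem \ref{thm:main}}\label{sec:lower}

Fix $0<\delta<1/8$. We show that $\K{\E\mu_X-\mu_d}\ge cn^{-6\delta}r_{N,d}$.

\subsubsection*{The case $\beta\ge n^{-2\delta}$}
Here $r_{N,d}\le n^{-1+2\delta}$, and the fourth moment detects an error of order $1/n$. Let $T_k=\E\Tr\D_k^4$.

Every term $\E A_{ij}A_{jk}A_{kl}A_{li}$ of $T_0$ is nonnegative. It is at least $1$ if $i\equiv k$, or $j\equiv l$, or $i+k\equiv j+l$ modulo $L$. The first two conditions each hold for $N^2(N+2)$ quadruples, and the third for at least $N^3$. Any two of them hold together for at most $N^2+CN$ quadruples. Hence $T_0\ge3N^3-CN$.

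For $k\ge1$ write $p=n_{k-1}$, $\D=\D_{k-1}$ and $B=B_k$. Since $\Tr\D=pb_0$,
\[
\E\Tr\D B\D B=\E(\Tr\D)^2+\sum_{i\ne j}\E\D_{ij}^2=2p^2-p .
\]
Also $\E\Tr\D^2B^2=p^3$ and $\E\Tr B^4\ge2p^3-p^2$. By \eqref{eq:split},
\[
T_k=2\,\E\Tr(\D^4+4\D^2B^2+2\D B\D B+B^4)\ge2T_{k-1}+2(6p^3+3p^2-2p).
\]
Dividing by $n_k=2p$ and summing over $k$, we get
\[
T_d/n\ \ge\ 2n^2+N^2+3(n-N)-2d-C\ \ge\ 2n^2+N^2+n .
\]
The fourth moment of $\mu_d$ is $2+\sigma^4=2+N^2/n^2$. So the fourth moment $T_d/n^3$ of $\E\mu_X$ exceeds it by at least $1/n$. Integration by parts and \eqref{eq:tail} give $\K{\E\mu_X-\mu_d}\ge cn^{-1-4\delta}$, as required.

\subsubsection*{The case $\beta<n^{-2\delta}$}
Now $\sigma^2\le C/\log n$. Put $v=n^\delta\max\{\beta,n^{-1/4}\}\le n^{-\delta}$. We compare Stieltjes transforms at height $v^2$ above the rounded edge of $\mu_d$.

\emph{Step 1: the edge.} By \eqref{eq:gauss}, on $\{|w-1|\le1/2,\ \im w\ge0\}$ each derivative of $h(w)-w-1/w$ is $O(\sigma^2)$. So there is a real $u=1+O(\sigma^2)$ with $\re h'(u)=0$. On the real line $\im h=-\pi t\gamma(x)$, and therefore
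\[
|\im h(u)|+|h'(u)|\le C\sigma^{-3}\beta^2=o(v^2).
\]
For the last step, use $\beta\le n^{-\delta}v$ if $\sigma^{-1}\le\log n$, and $\sigma^{-3}\beta^2\le1/n$ otherwise. With $E=\re h(u)$ it follows that, for $|y|\le1/2$ and $\im y\ge0$,
\begin{equation}\label{eq:edge}
\begin{aligned}
h(u+y)&=E+y^2\big(1+O(\sigma^2+|y|)\big)+o(v^2),\\
h'(u+y)&=2y\big(1+O(\sigma^2+|y|)\big)+o(v^2).
\end{aligned}
\end{equation}

Let $v_j=2^jv$ for $0\le j\le j_*$, where $j_*$ is the last index for which $v_j$ is below a suitably small constant. Put
\[
z_j=E+iv_j^2,\qquad w_j=u+e^{i\pi/4}v_j,\qquad \B_j=\B(w_j,v_j/4),\qquad S_j=\sup_{\B(w_j,v_j/3)}|\Delta| .
\]
Let $\omega$ and $\tilde\omega$ be the subordination functions of $\gamma$ and $\nu$. For $u+y\in\partial\B_j$ we have $|y^2-iv_j^2|\ge\frac7{16}v_j^2$ and $|h(u+y)-E-y^2|\le v_j^2/8$. By Rouch\'e's theorem, if $|z-z_j|\le v_j^2/8$ then
\begin{equation}\label{eq:rouche}
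\omega(z)\in\B_j,\qquad\text{and}\qquad \tilde\omega(z)\in\B_j\ \text{ provided }S_j\le v_j^2/8 .
\end{equation}

On $\B(w_j,v_j/2)$ we have $\re w\ge u$ and $\im w\ge v/5$. Splitting according to whether $|Z-\re w/\sigma|\ge1$, we find there
\[
J(w)\le15+\frac Cv\sup_{x\ge u/\sigma-1}x^6e^{-x^2/2}\le15+\frac{C\beta}v\le C .
\]
Lemma \ref{lem:circ} and the sub-mean value inequality give
\begin{equation}\label{eq:Sj}
\E S_j^2\le C\sigma^2/n\qquad(0\le j\le j_*).
\end{equation}

\emph{Step 2: the fluctuations of $\nu$ are negligible.} Let $|z-z_0|\le v^2/8$, write $\omega=\omega(z)$ and $\tilde\omega=\tilde\omega(z)$, and put $R=\tilde\omega-\omega-t\Delta(\omega)/h'(\omega)$. We claim that always
\begin{equation}\label{eq:R}
|R|\le Cv^{-3}\sum_{j=0}^{j_*}2^{-j}S_j^2 .
\end{equation}
On $\B_0$ we have $|h'-2e^{i\pi/4}v|\le v$ by \eqref{eq:edge}. We also have $|h''|\le C$ and $|\Delta'|\le CS_0/v$ there.

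Suppose $S_0\le v^2/8$. Then $\omega,\tilde\omega\in\B_0$ and $h(\tilde\omega)-h(\omega)=t\Delta(\tilde\omega)$. Hence $|\tilde\omega-\omega|\le S_0/v$, and Taylor expansion gives $|R|\le CS_0^2/v^3$.

Suppose instead $S_0>v^2/8$. Then $|\Delta(\omega)/h'(\omega)|\le S_0/v\le8S_0^2/v^3$. Let $j\ge1$ be the first index with $S_j\le v_j^2/8$, and set $j=j_*+1$ if there is none. If $j\le j_*$, then $\tilde\omega(z_j)\in\B_j$ by \eqref{eq:rouche}. The hyperbolic distance from $z$ to $z_j$ is at most $\log4^j+C$. So the Schwarz--Pick lemma gives $|\tilde\omega(z)-\tilde\omega(z_j)|\le C4^jv_j$, and hence $|\tilde\omega-\omega|\le C8^jv$. This also holds if $j=j_*+1$, since $|\tilde\omega-\omega|\le2$. Finally $S_{j-1}>v_{j-1}^2/8$ implies $8^jv\le C2^{-j}S_{j-1}^2/v^3$. This proves \eqref{eq:R}.

By \eqref{eq:sub}, \eqref{eq:Sj}, \eqref{eq:R} and the bound on $\E\Delta$, uniformly for $|z-z_0|\le v^2/8$,
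\begin{equation}\label{eq:neglig}
|\E m_{\tilde\mu}(z)-m_{\mu_d}(z)|\le\frac{C}{nv}+\frac{C\sigma^2}{nv^3}=o\Big(\frac1{nv^3}\Big).
\end{equation}

\emph{Step 3: the translation is not negligible.} We have $t\,m_{\mu_d}''=-h''(\omega)/h'(\omega)^3$, and $h''=2+o(1)$ on $\B_0$. So $|m_{\mu_d}''|\ge cv^{-3}$ and $|m_{\mu_d}'''|\le Cv^{-5}$ on $\B(z_0,v^2/8)$.

Let $\mu'$ be the classical convolution of $\E\tilde\mu$ with the law of $b$, so that $m_{\mu'}(z_0)=\E m_{\tilde\mu}(z_0-b)$. Since $v^2\ge n^{-1/2+2\delta}$, the probability that $|b|>v^2/8$ is smaller than any power of $1/n$. Independence, \eqref{eq:neglig} and Taylor expansion in $b$ give
\[
m_{\mu'}(z_0)-m_{\mu_d}(z_0)=\frac{m_{\mu_d}''(z_0)}{2n}+O(n^{-3/2}v^{-5})+o(n^{-1}v^{-3}).
\]
The right side has modulus at least $cn^{-1}v^{-3}$. By integration by parts, the left side has modulus at most $\pi\K{\mu'-\mu_d}/v^2$. Hence
\[
\K{\mu'-\mu_d}\ge\frac c{nv}=cn^{-\delta}r_{N,d}.
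\]
This is at least $cn^{-1+\delta}$, whereas $\K{\E\mu_X-\mu'}\le n^{-1+\delta/2}$ by \eqref{eq:reduce}. The proof of Theorem \ref{thm:main} is complete. \qed

\subsection{Local statistics}\label{sec:local}

By \eqref{eq:split}, we must show that $V+W$ and $V-W$ have independent local statistics. We follow the idea of \cite{CES} that this is caused by small eigenvector overlaps. The results of \cite{CES,CEHK} concern gaps and require $\|V\|$ to be bounded, which fails here for fixed $d$. We prove a weak overlap bound in expectation, and use an interpolation in place of coupled Dyson Brownian motions.

\begin{prop}\label{prop:indep}
Let $W$ be a normalized Wigner matrix, and let $V=V_p$ be deterministic and real symmetric with $\|V\|\le p$. Suppose that $\mu_V$ converges weakly to a probability measure $\nu_\infty$ which is not a point mass, and that $\nu_\infty\boxplus\s_1$ has density $\rho>0$ at $0$. Then the spectra of $p(V+W)$ and $p(V-W)$ converge jointly in law to two independent $\mathrm{Sine}_1$ processes of intensity $\rho$.
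\end{prop}

\begin{proof}
\emph{Step 1: a priori bounds.} Let $m$ and $M$ be as in Proposition \ref{prop:ll}, extended to the lower half-plane by conjugation. Let $m_\infty=m_{\nu_\infty\boxplus\s_1}$. By \eqref{eq:sub}, \eqref{eq:re} and Jensen's inequality, $|m'|\le(\im m)^{-2}$. So $(\im m)^3$ has an absolute Lipschitz constant on $\C_+$, whatever measure is convolved with $\s_1$. Since $m\to m_\infty$ pointwise on $\C_+$,
\begin{equation}\label{eq:unif}
\im m\to\im m_\infty\quad\text{locally uniformly on }\C_+\cup\R .
\end{equation}
In particular $\im m\ge c$ and $\|M\|\le C$ for $|\re z|\le c$ and $0<\im z\le20$.

Let $U_+,U_-$ be independent GOE matrices, independent of $W$, and let $\tau=p^{-99/100}$ as in Theorem \ref{thm:lsy}. For $0\le s\le\tau$ put
\[
W_\pm=\pm\sqrt{1-s}\,W+\sqrt s\,U_\pm,\qquad H_\pm=V+W_\pm,\qquad G_\pm(z)=(H_\pm-z)^{-1}.
\]
Each $W_\pm$ is a normalized Wigner matrix, and all bounds below are uniform in $s$. Set $\eta=p^{-3/4}$, let $\mathcal V$ be the set of columns of $I$, $M(i\eta)$ and $M(-i\eta)$, and define
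\[
\Gamma=1+\max_{\pm}\max_{\mathbf x\in\mathcal V}\ \mathbf x^*|H_\pm-i/p|^{-1}\mathbf x .
\]

We claim that $\Gamma\prec1$, and that this remains true after taking the supremum over all changes of one entry $W_{ab}=W_{ba}$ by at most $p^{-1/4}$. Fix $\delta>0$. By \eqref{eq:ll} and a union bound over a fine grid, outside an event of probability smaller than any power of $1/p$, we have $|\mathbf x^*G_\pm(iy)\mathbf y|\le C$ for all $\mathbf x,\mathbf y\in\mathcal V$ and $p^{\delta-1}\le y\le1$. By the resolvent identity, such a change of one entry at most doubles this bound. The claim follows from the scalar inequality
\[
\frac1{|x-i/p|}\le Cp^\delta\Big(1+\int_{p^{\delta-1}}^1\im\frac1{x-iy}\ \frac{dy}y\Big).
\]

We shall use the following consequence of Taylor's formula. If $\xi$ is centered, then
\begin{equation}\label{eq:stein}
\E\,\xi f(\xi)=\E\xi^2\,\E f'(\xi)+O\Big(\E\Big[(|\xi|^3+|\xi|\,\E\xi^2)\sup_{|x|\le|\xi|}|f''(x)|\Big]\Big).
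\end{equation}
There is no error term if $\xi$ is Gaussian. In our applications $f''$ has a deterministic polynomial bound, so the exceptional events above are negligible.

\emph{Step 2: overlaps.} Let $\Pi_\pm$ be the spectral projection of $H_\pm$ onto $[-\eta,\eta]$. We show that
\begin{equation}\label{eq:overlap}
\E\Tr\Pi_+\Pi_-\prec p^{-1/32}.
\end{equation}
Take $z_1,z_2\in\{i\eta,-i\eta\}$. Write $G_1=G_+(z_1)$, $G_2=G_-(z_2)$, $M_j=M(z_j)$ and $P=G_1G_2M_1$. The identity $G_1=M_1-M_1(W_++m(z_1))G_1$ gives
\[
\av{G_1G_2}=\av{M_1G_2}-m(z_1)\av P-\av{W_+P}.
\]
Apply \eqref{eq:stein} to the entries of $W$ and $U_+$ in the last term. By Cauchy--Schwarz, the entries of $G_1$, $G_2$ and $G_2M_1$ are at most $\Gamma$, and those of $G_1G_2$ and $P$ are at most $\Gamma/\eta$. So the first two derivatives of each entry of $P$ are $O_\prec(1/\eta)$. For $a\ne b$, the covariance of $(W_+)_{ab}$ and $(W_-)_{ab}$ is $-(1-s)/p$. Since $G_1$ and $G_2$ are symmetric, we obtain
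\begin{align*}
&\E\Big[\av{G_1G_2}\big(1+(1-s)\av{M_1G_2}\big)\Big]\\
&\quad=\E\Big[\av{M_1G_2}+\av{G_1-M_1}\av P+\frac1p\av{(G_1-(1-s)G_2)P}\Big]+O_\prec\Big(\frac1{\sqrt p\,\eta}\Big).
\end{align*}
The error term includes the effect of the diagonal variances. By \eqref{eq:ll} this becomes
\begin{equation}\label{eq:two}
\big(1+(1-s)\av{M_1M_2}\big)\,\E\av{G_1G_2}=\E\av{TG_1G_2}+O_\prec\Big(\frac1{\sqrt p\,\eta}\Big),
\end{equation}
for a random matrix $T$ with $\|T\|\prec1/(p\eta)$.

The factor on the left is bounded away from $0$. This is clear if $M_2=M_1^*$. If $M_2=M_1$, then \eqref{eq:sub} gives
\[
\re\av{M_1^2}=2\av{(\re M_1)^2}-\av{|M_1|^2}\ge2\av{(\re M_1)^2}-1 .
\]
Here $\av{(\re M_1)^2}\ge c$, because $|z_1+m(z_1)|\le2$ and $\nu_\infty$ is not a point mass.

By polar decomposition and Cauchy--Schwarz,
\[
|\av{TG_1G_2}|\le\|T\|\,\|G_2\|^{1/2}\av{|G_1|}^{1/2}\av{|G_1||G_2|}^{1/2},
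\]
and $\av{|G_j|}\le\Gamma$. With $G_\pm=G_\pm(i\eta)$, put
\[
\Xi=\eta\,\E\av{\im G_+\im G_-},\qquad \Upsilon=\eta\,\E\av{|G_+||G_-|}.
\]
Combining \eqref{eq:two} for the four choices of $(z_1,z_2)$ gives
\begin{equation}\label{eq:Xi}
\Xi\prec p^{-1/2}+p^{-1/4}\,\Upsilon^{1/2}.
\end{equation}
Trivially $\Upsilon\prec1$, so $\Xi\prec p^{-1/4}$.

For any $K>0$ we have $|G_\pm|\le K\im G_\pm+(K\eta)^{-1}$. Using this with $K$ for $G_+$ and with $K^2$ for $G_-$ gives $\Upsilon\prec K^3\Xi+K^{-1}$. With $K=p^{1/16}$ we get $\Upsilon\prec p^{-1/16}$, and \eqref{eq:Xi} improves to $\Xi\prec p^{-1/4-1/32}$. Since $\Pi_\pm\le2\eta\im G_\pm$, we have $\E\Tr\Pi_+\Pi_-\le4p\eta\,\Xi$. This proves \eqref{eq:overlap}.

\emph{Step 3: decoupling.} Let $f_\pm\in C_c^\infty(\R)$ be real, and put $\Psi_\pm=\exp(i\Tr f_\pm(pH_\pm))$. Let $\partial^\pm_{ab}$ be the derivative in the entry $(H_\pm)_{ab}=(H_\pm)_{ba}$. The Helffer--Sj\"ostrand formula reads
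\[
\Tr f_\pm(pH_\pm)=\frac1\pi\int_\C\bar\partial\tilde f_\pm(\zeta)\,\av{G_\pm(\zeta/p)}\,d^2\zeta ,
\]
where $\tilde f_\pm$ is a compactly supported extension with $|\bar\partial\tilde f_\pm(\zeta)|\le C|\im\zeta|^4$. On its support the entries of $G_\pm(\zeta/p)$ are at most $C\Gamma/|\im\zeta|$. Hence $|(\partial_{ab}^\pm)^k\Psi_\pm|\le C\Gamma^6$ for $k\le3$.

Differentiate in $s$ and apply \eqref{eq:stein}. The error terms total $O_\prec(\sqrt p)$, and the diagonal entries contribute $O_\prec(1)$. Thus
\begin{align*}
\frac d{ds}\E\,\Psi_+\Psi_-&=\frac1{2p}\sum_{a<b}\E\big[(\partial^+_{ab})^2+(\partial^-_{ab})^2-(\partial^+_{ab}-\partial^-_{ab})^2\big]\Psi_+\Psi_-+O_\prec(\sqrt p)\\
&=-2p\,\E\big[\Psi_+\Psi_-\Tr f_+'(pH_+)f_-'(pH_-)\big]+O_\prec(\sqrt p).
\end{align*}
The trace is at most $C\Tr\Pi_+\Pi_-$ in absolute value. By \eqref{eq:overlap}, $\E\Psi_+\Psi_-$ changes by $O_\prec(\tau p^{31/32})=o(1)$ between $s=0$ and $s=\tau$.

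\emph{Step 4: conclusion.} At $s=\tau$ we have $H_\pm=V_\pm+\sqrt\tau U_\pm$ with $V_\pm=V\pm\sqrt{1-\tau}\,W$. These two matrices are independent given $W$. Put $g=p^{-199/200}$. Apply \eqref{eq:ll} and \eqref{eq:unif} with $V/\sqrt{1-\tau}$ in place of $V$. With probability tending to $1$,
\[
\im m_{\mu_{V_\pm}}(z)=\im m_\infty(z)+o(1)\qquad\text{uniformly for }|\re z|\le c,\ g\le\im z\le10,
\]
and $\|V_\pm\|\le p^2$. On this event Theorem \ref{thm:lsy} applies to $V_\pm$.

It remains to identify the density $\varrho$ in that theorem. Let $\omega$ be the subordination function for $\mu_{V_\pm}\boxplus\s_\tau$ at $iy$, where $y\downarrow0$. Then $|\omega|\le y+\sqrt\tau$. Moreover $\im\omega>g$, since otherwise $\tau\int|x-\omega|^{-2}d\mu_{V_\pm}\ge c\tau/g>1$, contrary to \eqref{eq:sub}. Hence $\varrho=\rho+o(1)$.

So $\E[\Psi_\pm\mid W]$ converges in probability to the characteristic functional of $\mathrm{Sine}_1$ of intensity $\rho$ at $f_\pm$. By conditional independence, $\E\Psi_+\Psi_-$ converges to the product of these two functionals. By Step 3, the same holds at $s=0$.
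\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Passing to subsequences, we may assume that $d$ is constant or $d\to\infty$. If $d$ is constant, then $\rho_d>0$ everywhere. Indeed $\int|x-u|^{-2}d\gamma=\infty$ for real $u$, so by \eqref{eq:sub} and Fatou's lemma the subordination function has no real boundary value.

Let $\mu_0=\mathcal N(0,1)$. The law $\mu_{d-1}\boxplus\s_1$ is the dilation of $\mu_d$ by $\sqrt2$. If $d\to\infty$, then $\mu_{d-1}\to\s_1$, and the argument for \eqref{eq:unif} shows that $\rho_d$ converges pointwise to the semi-circular density. This proves the last sentence of the theorem.

Put $p=n/2$, $V=\D_{d-1}/\sqrt p-\sqrt2E$ and $W=B_d/\sqrt p$. By \eqref{eq:split}, $\sqrt2(X-E)\cong(V+W)\oplus(V-W)$. The measure $\mu_V$ converges in probability to a translate of $\mu_{d-1}$ or of $\s_1$. This follows from Theorem \ref{thm:esd}(b) if $d\ge2$, and from Lemma \ref{lem:circ} if $d=1$. Also $\|V\|\prec1$. So Proposition \ref{prop:indep} applies conditionally on $V$, with $\rho=\lim\rho_d(E)/\sqrt2$. Multiplying its points by $\sqrt2\rho_d(E)$ gives the points $n\rho_d(E)(\lambda_i-E)$, and changes the intensity of each limiting process to $1/2$.
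\end{proof}

\section{Future Work}

Theorem \ref{thm:main} determines the rate up to a factor $n^{o(1)}$. Part of that factor comes from the local law, which we used with high probability although only expectations are needed. For fixed $d$ we expect the exact order $1/n$.

Theorem \ref{thm:local} does not cover the extreme eigenvalues. The norm of $A/\sqrt n$ is of order $\sqrt{2^{-d}\log N}$. This suggests that they also change behavior when $2^d$ is of order $\log N$, from being governed by the Toeplitz block to being governed by the Wigner blocks. It would be interesting to describe this transition.

\appendix

\section{Proof of the Local Law}\label{sec:app}

We prove Proposition \ref{prop:ll}. As in \cite{SW,CEH}, we follow the resolvent along a characteristic line. We treat the second and the higher cumulants together, by means of one bounded function of all the quantities to be estimated.

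\emph{Step 1: set-up.} By linearity we may take $\mathbf x,\mathbf y$ real. Let $x,y$ range over the vectors $e_1,\dots,e_p,\mathbf x,\mathbf y$, and write $G_{xy}=x^\top Gy$. For $0\le s\le1$ put
\[
z_s=z+(1-s)m,\qquad \eta_s=\im z_s,\qquad \kappa_s=\frac{\im m}{\eta_s},\qquad g_x=x^\top|M|x .
\]
Since $\im m\le1$ and $\eta\ge1/p$, we have $\int_0^1\kappa_s\,ds\le\log(1+p)$. Moreover
\begin{equation}\label{eq:g}
|M_{xy}|\le\sqrt{g_xg_y},\qquad g_x\le\frac1{\eta_0}\le\sqrt{\frac p\ell},\qquad \frac1p\sum_ag_a^2\le\av{|M|^2}=\kappa_0\le\min\{1,\kappa_s\}.
\end{equation}

Fix $0<\eps<\delta/4$ and an integer $q>3/\eps$. For a real symmetric matrix $H$, let now $G=(V+H-z_s)^{-1}$, and define
\[
Y_0=p\eta_s\av{G-M},\qquad Y_T=p^{1-\eps}\eta_s\av{T(G-M)},\qquad Y_{xy}=\sqrt{\frac{\ell}{g_xg_y}}\,(G-M)_{xy}.
\]
We denote these at most $p^3$ quantities by $Y_\alpha$. Let $\theta$ be smooth and nondecreasing, with $\theta(r)=r$ on $[0,1]$ and $\theta$ constant on $[2,\infty)$. Put
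\[
R=\sum_\alpha|p^{-\eps}Y_\alpha|^{2q},\qquad \Phi_s(H)=\theta(R).
\]
Note that $\Phi_0(0)=0$. We shall bound $\E\Phi_s(\sqrt s\,W)$.

All derivatives of $\Phi$ vanish outside $\{R\le2\}$, so we work on that set. There $|Y_\alpha|\le2p^\eps\le\sqrt\ell$. With the Ward identity $G^*G=\im G/\eta_s$, this gives
\begin{equation}\label{eq:apriori}
|G_{xy}|\le2\sqrt{g_xg_y},\qquad \sum_a|G_{xa}|^2\le\frac{2g_x}{\eta_s},\qquad \av{|G|^2}\le\kappa_s\Big(1+\frac{|Y_0|}\ell\Big)\le2\kappa_s .
\end{equation}

\emph{Step 2: derivatives.} Let $D=D_{ab}$ be $p^{-1/2}$ times the derivative in $H_{ab}=H_{ba}$. We claim that for every $\alpha$ and every fixed $k\ge1$,
\begin{equation}\label{eq:der}
\begin{gathered}
|D^kY_\alpha|\le C\ell^{-(k-1)/2},\\
\sum_{a,b}|D^kY_\alpha|^2\le C\kappa_s\quad(k=1,2),\qquad \sum_{a,b}|D^kY_\alpha|\le C\kappa_s\quad(k\ge3).
\end{gathered}
\end{equation}
Let $u=u_{ab}=\sqrt{g_ag_b/p}$, so that $u\le\ell^{-1/2}$. Let $o=o_{ab}$ be $p^{-1/2}$ times the sum of the moduli of the $(a,b)$ and $(b,a)$ entries of $G$, $\eta_sG^2$ and $\eta_sGTG$. By \eqref{eq:g} and \eqref{eq:apriori},
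\[
o\le Cu,\qquad \sum_{a,b}u^4\le\kappa_s,\qquad \sum_{a,b}o^2\le C\kappa_s .
\]

Each of $D^kY_0$ and $p^\eps D^kY_T$ is $p^{-k/2}$ times a bounded sum of products of $k$ entries of those three matrices. In each product, $a$ and $b$ both occur $k$ times as indices. So these derivatives are at most $Cu^k$. For odd $k$ one factor has both indices $a$ and $b$, and the bound improves to $Co\,u^{k-1}$. With Cauchy--Schwarz this proves \eqref{eq:der} for $Y_0$ and $Y_T$.

For $Y_{xy}$, put $r_a=|G_{xa}|/\sqrt{g_xg_a}+|G_{ya}|/\sqrt{g_yg_a}$. Then $r_a\le4$ and $\sum_ag_ar_a^2\le8/\eta_s$. Let $o'=\sqrt\ell\,u\,r_ar_b$ and $u'=\sqrt\ell\,u^2(r_a+r_b)$. By \eqref{eq:g},
\[
\sum_{a,b}o'^2\le\frac{C\ell}{p\eta_s^2}\le C\kappa_s,\qquad \sum_{a,b}u'^2\le\frac{C\ell\kappa_0}{p\eta_0\eta_s}=\frac{C\ell\kappa_s}{p\eta_0^2}\le C\kappa_s .
\]
A term of $D^kG_{xy}$ is a chain of $k+1$ entries of $G$ leading from $x$ to $y$. For odd $k$, either its two end factors carry one index $a$ and one index $b$, or some inner factor is $G_{ab}$. Hence
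\[
|DY_{xy}|\le Co',\qquad |D^3Y_{xy}|\le C(o'u^2+o\,u'),\qquad |D^kY_{xy}|\le Cu'u^{k-2}\quad(k\ge2).
\]
Cauchy--Schwarz again gives \eqref{eq:der}.

\emph{Step 3: drift.} Let $\mathcal L=\partial_s+\frac12\sum_{a\le b}p\,\E W_{ab}^2\,D_{ab}^2$. Since $\partial_sz_s=-m$ and $G$ is symmetric,
\[
\mathcal LG=\av{G-M}\,G^2+GKG,\qquad K=\frac1p\Big(G+\operatorname{diag}\big((p\,\E W_{aa}^2-2)G_{aa}\big)\Big).
\]
Here $\|K\|\le3/(p\eta_s)$. Using \eqref{eq:apriori} and $\partial_s\eta_s=-\kappa_s\eta_s$, we get
\begin{gather*}
\mathcal LY_0=(\av{G^2}-\kappa_s)Y_0+O(\kappa_s),\qquad \mathcal LY_T=-\kappa_sY_T+O(\kappa_s),\\
|\mathcal LY_{xy}|\le\frac{C\sqrt\ell\,(|Y_0|+1)}{p\eta_s^2}\le C\kappa_s .
\end{gather*}
Also $\re\av{G^2}-\kappa_s\le\kappa_s|Y_0|/\ell$ and $|Y_0|^2\le\ell$. So for every $\alpha$,
\begin{equation}\label{eq:drift}
\re\big(\overline{Y_\alpha}\,\mathcal LY_\alpha\big)\le C\kappa_s|Y_\alpha| .
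\end{equation}

\emph{Step 4: Gronwall's inequality.} By \eqref{eq:der}, $|D^k(p^{-\eps}Y_\alpha)|\le Cp^{-k\eps}$. By H\"older's inequality, $\sum_\alpha|p^{-\eps}Y_\alpha|^{2q-j}\le Cp^{j\eps/2}$ for $1\le j\le2q$. Therefore $|D^k\Phi|\le Cp^{-k\eps/2}$ for all $H$.

We use the cumulant expansion (see \cite[Lemma 2.4]{HKR}): if $\xi$ has cumulants $c_k$, then
\[
\E\,\xi f(\xi)=\sum_{k=1}^{k_0}\frac{c_k}{(k-1)!}\,\E f^{(k-1)}(\xi)+O\big(\E|\xi|^{k_0+1}\sup|f^{(k_0)}|\big).
\]
Applied to the variables $\sqrt p\,W_{ab}$, with $k_0$ a sufficiently large constant, it gives
\begin{equation}\label{eq:cum}
\frac d{ds}\E\Phi_s(\sqrt s\,W)\le\E\mathcal L\Phi+C\sum_{k=3}^{k_0}\sum_{a,b}\E|D^k_{ab}\Phi|+p^{-q\eps}.
\end{equation}
By considering separately the cases $|Y_\alpha|\ge p^{\eps/2}$ and $|Y_\alpha|<p^{\eps/2}$, we see that for $1\le j\le2q$,
\begin{equation}\label{eq:weights}
\sum_\alpha p^{-j\eps}|p^{-\eps}Y_\alpha|^{2q-j}\le R':=p^{-\eps/2}R+p^{3-q\eps}\le3 .
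\end{equation}

Expand the right side of \eqref{eq:cum} by the chain rule. Consider first the terms in which all of $\mathcal L$ falls on a single factor $Y_\alpha$ or $\overline{Y_\alpha}$. Since $\theta'\ge0$, their sum is at most $C\kappa_sR'$ by \eqref{eq:drift} and \eqref{eq:weights}. Every other term has at least two differentiated factors, or one factor differentiated at least three times. By \eqref{eq:der}, the product of its differentiated factors sums over $a,b$ to at most $C\kappa_s$. Summing next over the indices $\alpha$ by \eqref{eq:weights} again gives $C\kappa_sR'$. As $R\le2\Phi$ on $\{R\le2\}$, we conclude that
\[
\frac d{ds}\E\Phi\le C\kappa_s\big(p^{-\eps/2}\,\E\Phi+p^{3-q\eps}\big)+p^{-q\eps}.
\]
Gronwall's inequality gives $\E\Phi_1(W)\le p^{4-q\eps}$. So at $s=1$, with probability at least $1-p^{4-q\eps}$, all $|Y_\alpha|$ are at most $p^\eps$. Since $\eps$ and $q$ are arbitrary and $g_x\le\|M\|$, this proves \eqref{eq:ll}.

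\emph{Step 5: the Kolmogorov distance.} Fix $E\in\R$ and $0<\delta<1$. The function $\eta\im m(E+i\eta)$ increases from $0$ to $1$. Choose $\eta_*$ at which it equals $p^{\delta-1}$; then $\eta_*\ge1/p$. For $\eta_*\le\eta\le p$ we use \eqref{eq:ll} on a fine grid. For $\eta\ge p$ we use $\|G-M\|\le(\|W\|+1)/\eta^2$. This gives
\[
\int_{\eta_*}^\infty|\av{G-M}(E+i\eta)|\,d\eta\prec\frac1p .
\]
Now \eqref{eq:pleijel} and \eqref{eq:ll} at $E+i\eta_*$ show that $F_{\mu_{V+W}}(E)-F_{\mu_V\boxplus\s_1}(E)\prec p^{\delta-1}$, uniformly in $E$ and $V$. Apply this at the quantiles of orders $j/p$, $1\le j<p$, of the continuous law $\mu_V\boxplus\s_1$, and use monotonicity between them. As $\delta$ is arbitrary, the proof is complete. \qed

\end{document}
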